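\documentclass[11pt]{amsart}

\numberwithin{equation}{section}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newcommand{\calN}{\mathcal{N}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\Acl}{A_{\mathrm{cl}}}
\DeclareMathOperator{\Ric}{Ric}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}

\begin{document}

\title[The $H^\infty$ Riccati equation in Banach algebras]{An elementary
  proof of Sasane's theorem on the $H^\infty$ Riccati equation in
  Banach algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Consider the $H^\infty$ algebraic Riccati equation with data from a
  commutative, unital, semisimple complex Banach algebra $R$ with an
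  involution. Sasane proved that it has a stabilizing solution over
  $R$ if, at each maximal ideal, the involution acts on the data as the
  matrix adjoint and the full information $H^\infty$ problem is regular
  and solvable. We give a short proof that writes the solution as the
  quotient of the two blocks of one contour integral. It uses no
  implicit function theorem, no perturbation theory, and no existence
  theorem for matrix Riccati equations.
\end{abstract}

\maketitle

\section{Introduction}

The full information $H^\infty$ problem concerns a system
\begin{equation}
\label{eq_system}
x'=Ax+Bu+Ew,\qquad z=Cx+D_1u+D_2w
\end{equation}
with complex matrix coefficients. Given $\gamma>0$, it asks for a
stabilizing feedback $u=F_1x+F_2w$ under which the transfer function
from the disturbance $w$ to the output $z$ has $H^\infty$ norm below
$\gamma$. Call the problem {\em regular} if $D_1$ is injective and
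$(A,B,C,D_1)$ has no invariant zeros on $i\mR$. By a classical theorem
\cite[Chapter~3]{Sto}, when a regular problem is solvable, the
associated algebraic Riccati equation has a positive semidefinite
stabilizing solution.

For spatially invariant systems \cite{BamPagDah}, the coefficients have
entries in a commutative Banach algebra, and one wants a solution with
entries in the same algebra. Sasane \cite{Sas} gave sufficient
conditions for this, recalled in Theorem~\ref{main_theorem}. His proof
follows the treatment of the linear quadratic (LQ) equation by Curtain
and Sasane \cite{CurSas}, which builds on an approach of Byrnes
\cite{Byr}. It applies the classical theorem at each maximal ideal,
obtains continuity of these solutions from the perturbation theory of
invariant subspaces, and checks that the Jacobian of the equation is
invertible. It then invokes Hayashi's implicit function theorem for
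Banach algebras \cite{Hay}, which rests on several complex variables.

We construct the solution directly in the algebra, using only basic
Gelfand theory, Cauchy integrals in one variable, and Plancherel's
theorem. The argument has two parts.
\begin{enumerate}
\item We apply the stable spectral projection of the Hamiltonian matrix
  to the constant block
  $\left[\begin{smallmatrix} I\\ iI\end{smallmatrix}\right]$. Because
  of the factor $i$, the result
  $\left[\begin{smallmatrix} X\\ Y\end{smallmatrix}\right]$ is a basis
  of the stable subspace at every maximal ideal at once, and $YX^{-1}$
  is the solution. This replaces the continuity argument, the Jacobian,
  and the implicit function theorem.
\item The few facts needed about the Hamiltonian at a single maximal
  ideal follow from one energy identity and the $H^\infty$ bound. So we
  do not assume the classical theorem, which comes out as the case
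  $R=\mC$.
\end{enumerate}

The ingredients have a long history. Solving Riccati equations through
invariant subspaces of the Hamiltonian goes back to Potter \cite{Pot},
and through its spectral projections to Roberts \cite{Rob}. The closest
work on algebras is that of Motee and Sun \cite[Section~9]{MotSun}, who
use the Hamiltonian to show that the Hilbert space solution of the LQ
equation lies in a given algebra of spatially decaying matrices; see
also Curtain \cite{Cur}. The solution is usually recovered from the
projection through an overdetermined linear system or a pseudoinverse,
as in \cite[(1.1)]{Wan}. For differential Riccati equations, \cite{Wan}
also projects blocks
$\left[\begin{smallmatrix} I\\ P_0\end{smallmatrix}\right]$, with full
rank of the result as a hypothesis. Our choice $P_0=iI$ exploits the
fact that a definite subspace for a Hermitian form meets a neutral one
only in $0$, a device familiar from the theory of the Maslov index
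\cite{Arn}. The costate equations and the energy identity in the second
part are standard in $H^\infty$ control; compare \cite[Chapter~3]{Sto}.
Our contribution is to combine these ideas into a short proof of
Sasane's theorem.

\begin{notation}
  We fix $\gamma>0$ and a commutative, unital, semisimple complex
  Banach algebra $R$ with an involution $\cdot^\star$. Its set of
  characters (the maximal ideal space) is $M(R)$. For a matrix
  $T=[t_{jk}]$ over $R$ and $\varphi\in M(R)$, put
  $T^\star=[t_{kj}^\star]$ and
  $\widehat{T}(\varphi)=[\varphi(t_{jk})]$. The conjugate transpose of
  a complex matrix is denoted by $\cdot^*$, and the Euclidean norm by
  $|\cdot|$.

  Given $A\in R^{n\times n}$, $B\in R^{n\times m}$,
  $C\in R^{p\times n}$, $D_1\in R^{p\times m}$,
  $D_2\in R^{p\times\ell}$ and $E\in R^{n\times\ell}$, we write
  $$
  L=\begin{bmatrix} B& E\end{bmatrix},\qquad
  D=\begin{bmatrix} D_1& D_2\end{bmatrix},\qquad
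  \Delta=\begin{bmatrix} D_1^\star D_1& D_1^\star D_2\\
    D_2^\star D_1& D_2^\star D_2-\gamma^2I\end{bmatrix}.
  $$
  When $\Delta$ is invertible, the {\em Hamiltonian matrix} of these
  data is
  \begin{equation}
  \label{eq_H}
  H=\begin{bmatrix} A&0\\ -C^\star C&-A^\star\end{bmatrix}
   -\begin{bmatrix} L\\ -C^\star D\end{bmatrix}\Delta^{-1}
    \begin{bmatrix} D^\star C& L^\star\end{bmatrix}.
  \end{equation}
\end{notation}

Here is Sasane's theorem, supplemented by our formula for the solution.

\begin{theorem}
\label{main_theorem}
Let $A,B,C,D_1,D_2,E$ be as above. Assume the following at every
$\varphi\in M(R)$, with the argument $\varphi$ omitted:
\begin{itemize}
\item[(A1)] $\widehat{T^\star}=(\widehat{T})^*$ for each
  $T\in\{A,B,C,D_1,D_2,E\}$;
\item[(A3)] for some complex matrices $F_1,F_2$, which may depend on
  $\varphi$, the matrix $\widehat{A}+\widehat{B}F_1$ is exponentially
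  stable and
  $$
  \|(\widehat{C}+\widehat{D_1}F_1)(sI-\widehat{A}-\widehat{B}F_1)^{-1}
  (\widehat{E}+\widehat{B}F_2)+\widehat{D_2}+\widehat{D_1}F_2\|_\infty
  <\gamma;
  $$
\item[(A5)] $(\widehat{A},\widehat{B},\widehat{C},\widehat{D_1})$ has
  no invariant zeros on $i\mR$;
\item[(A6)] $\widehat{D_1}$ is injective.
\end{itemize}
Then $\Delta$ is invertible over $R$, and there is a
$P\in R^{n\times n}$ such that
\begin{enumerate}
\item $\Ric(P):=A^\star P+PA+C^\star C
  -(PL+C^\star D)\Delta^{-1}(L^\star P+D^\star C)=0$,
\item $\Acl:=A-L\Delta^{-1}(L^\star P+D^\star C)$ is exponentially
  stable, and
\item $\widehat{P}(\varphi)$ is positive semidefinite for every
  $\varphi\in M(R)$.
\end{enumerate}
More precisely, the spectrum of $H$ misses $i\mR$, and one can take
\begin{equation}
\label{eq_formula}
P=YX^{-1},\qquad
\begin{bmatrix} X\\ Y\end{bmatrix}
=\frac{1}{2\pi i}\int_\Gamma (sI-H)^{-1}
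\begin{bmatrix} I\\ iI\end{bmatrix}ds.
\end{equation}
Here $\Gamma$ is any positively oriented rectangle in the open left
half plane that surrounds the part of the spectrum of $H$ in that half
plane.
\end{theorem}

We have kept the labels of the arXiv version of \cite{Sas}, which has no
(A4). Its further hypothesis (A2), left invertibility of
$(\widehat{A},\widehat{B},\widehat{C},\widehat{D_1})$, is not needed.
The terms in the statement have their usual meaning.

\begin{definition}
\label{def_terms}
  Give $R^n$ the maximum norm, and $R^{n\times n}$ the corresponding
  operator norm, which makes it a Banach algebra. We call
  $T\in R^{n\times n}$ {\em exponentially stable} if
  $\|e^{tT}\|\leq Ke^{-\epsilon t}$ for some $K,\epsilon>0$ and all
  $t\geq0$. For a stable transfer function $G$, we have
  $\|G\|_\infty=\sup_{\omega\in\mR}\|G(i\omega)\|$.

  An {\em invariant zero} of a tuple $(A,B,C,D_1)$ of complex matrices
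  is a point $s\in\mC$ at which
  $$
  S(s)=\begin{bmatrix} A-sI& B\\ C& D_1\end{bmatrix}
  $$
  has smaller rank than at some other point of $\mC$.
\end{definition}

Section~\ref{Proof} contains the proof, and Section~\ref{Applications}
recalls what the theorem gives for spatially invariant systems.

\section{Proof of the main result}\label{Proof}

We first collect what is needed at a single character. These facts are
classical in substance, and we prove them directly from the hypotheses.
The {\em stable} and {\em unstable} subspaces of a complex square
matrix are the sums of its generalized eigenspaces for the eigenvalues
with negative and positive real part, respectively.

\begin{proposition}
\label{prop_matrix}
Let $A,B,C,D_1,D_2,E$ be complex matrices satisfying {\em (A3)},
{\em (A5)} and {\em (A6)}, and form $\Delta$ and $H$ with $\cdot^*$ in
place of $\cdot^\star$. Then:
\begin{itemize}
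\item[(a)] $\Delta$ is invertible;
\item[(b)] $H$ has no eigenvalue on $i\mR$;
\item[(c)] if $(x_0,q_0)\in\mC^n\times\mC^n$ is in the unstable
  subspace of $H$, then $x_0^*q_0$ is real;
\item[(d)] if $(x_0,q_0)$ is in the stable subspace of $H$, then
  $x_0^*q_0\geq0$, and $x_0=0$ implies $q_0=0$.
\end{itemize}
\end{proposition}

\begin{proof}
Put $A_F=A+BF_1$, $C_F=C+D_1F_1$, $E_F=E+BF_2$ and $D_F=D_2+D_1F_2$. By
(A3), the function $G(s)=C_F(sI-A_F)^{-1}E_F+D_F$ satisfies
$\|G\|_\infty=\theta\gamma$ with $0\leq\theta<1$. Letting
$s\to\infty$ along $i\mR$ gives $\|D_F\|\leq\theta\gamma$.

\smallskip

(a) Suppose that
$\Delta\left[\begin{smallmatrix} u\\ w\end{smallmatrix}\right]=0$. With
$z=D_1u+D_2w$, this says that $D_1^*z=0$ and $D_2^*z=\gamma^2w$. Hence
$|z|^2=\gamma^2|w|^2$ and $\gamma^2w=D_F^*z$, so that
$|z|=\gamma|w|\leq\theta|z|$. Thus $z=0$ and $w=0$, and then $u=0$ by
(A6).

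\smallskip

For the remaining parts, adjoin to \eqref{eq_system} the costate
equations
\begin{equation}
\label{eq_costate}
-q'=A^*q+C^*z,\qquad 0=B^*q+D_1^*z,\qquad \gamma^2w=E^*q+D_2^*z.
\end{equation}
By (a), the last two equations amount to
$\left[\begin{smallmatrix} u\\ w\end{smallmatrix}\right]
=-\Delta^{-1}(D^*Cx+L^*q)$. So $u,w,z$ are fixed linear functions of
$(x,q)$, and eliminating them turns \eqref{eq_system} and
\eqref{eq_costate} into $(x,q)'=H(x,q)$. Multiplying the equations
\eqref{eq_costate} on the left by $x^*$, $u^*$, $w^*$, respectively, and
adding gives $-x^*q'+\gamma^2|w|^2=(x')^*q+|z|^2$. This is the energy
identity
\begin{equation}
\label{eq_energy}
(x^*q)'=\gamma^2|w|^2-|z|^2.
\end{equation}
Adding $F_1^*$ times the second equation of \eqref{eq_costate} to the
first, and $F_2^*$ times it to the third, gives
\begin{equation}
\label{eq_adjoint}
-q'=A_F^*q+C_F^*z,\qquad \gamma^2w=E_F^*q+D_F^*z.
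\end{equation}

\smallskip

(b) Consider a solution of the form $(x,q)=e^{i\omega t}(x_0,q_0)$ with
$\omega\in\mR$. Then $q'=i\omega q$ and $i\omega I-A_F$ is invertible,
so \eqref{eq_adjoint} becomes
\begin{equation}
\label{eq_frequency}
q=(-i\omega I-A_F^*)^{-1}C_F^*z,\qquad \gamma^2w=G(i\omega)^*z.
\end{equation}
As $x^*q$ is constant, \eqref{eq_energy} and \eqref{eq_frequency} give
$|z|=\gamma|w|\leq\theta|z|$. Thus $z$, $w$ and $q$ vanish, and
\eqref{eq_system} reads
$S(i\omega)\left[\begin{smallmatrix} x\\ u\end{smallmatrix}\right]=0$,
with $S$ as in Definition~\ref{def_terms}. By (A6),
$D_1+C(sI-A)^{-1}B$ is injective for large $|s|$, and hence so is
$S(s)$. By (A5), $S(i\omega)$ is injective too. So $x=0$, and $i\omega$
is not an eigenvalue.

\smallskip

(c) By \eqref{eq_energy}, the imaginary part of $x^*q$ is constant
along $(x,q)=e^{tH}(x_0,q_0)$. It tends to $0$ as $t\to-\infty$, so it
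is $0$.

\smallskip

(d) Now $(x,q)=e^{tH}(x_0,q_0)$ decays exponentially as $t\to+\infty$,
and therefore so do $w$ and $z$. For $t<0$, redefine
$$
z(t)=0,\qquad q(t)=e^{-tA_F^*}q_0,\qquad w(t)=\gamma^{-2}E_F^*q(t).
$$
Then $q$ is continuous on $\mR$, the functions $q,w,z$ decay
exponentially in both directions, and \eqref{eq_adjoint} holds for all
$t\neq0$. So their Fourier transforms, taken with kernel
$e^{-i\omega t}$, satisfy \eqref{eq_frequency} at every $\omega$. By
Plancherel's theorem,
$\gamma^2\int_\mR|w|^2dt\leq\theta^2\int_0^\infty|z|^2dt$. Integrating
\eqref{eq_energy} over $(0,\infty)$, we obtain
$$
x_0^*q_0=\int_0^\infty\big(|z|^2-\gamma^2|w|^2\big)\,dt
\geq(1-\theta^2)\int_0^\infty|z|^2\,dt\geq0.
$$
If $x_0=0$, this forces $z=0$. By \eqref{eq_frequency} the Fourier
transform of $q$ then vanishes, and so $q_0=0$.
\end{proof}

To pass from $\mC$ to $R$, recall that a square matrix $T$ over $R$ is
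invertible exactly when $\det T$ is. By Gelfand theory, this happens
exactly when $\det\widehat{T}(\varphi)\neq0$ for every $\varphi$. Hence
the spectrum of $T$ is
\begin{equation}
\label{eq_spectrum}
\sigma(T)=\bigcup_{\varphi\in M(R)}\sigma\big(\widehat{T}(\varphi)\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main_theorem}]
By (A1), each character $\varphi$ turns the formulas for $\Delta$ and
$H$ into the corresponding formulas for the complex data
$\widehat{A}(\varphi),\dots,\widehat{E}(\varphi)$, to which
Proposition~\ref{prop_matrix} applies. By (a), (b) and
\eqref{eq_spectrum}, $\Delta$ is invertible over $R$, and the compact
set $\sigma(H)$ misses $i\mR$. So a rectangle $\Gamma$ as in the
theorem exists, and the integral in \eqref{eq_formula} defines
$X,Y\in R^{n\times n}$.

Fix $\varphi$, omit it from the notation, and let $\calN_-$ and
$\calN_+$ be the stable and unstable subspaces of $\widehat{H}$.
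Characters are continuous, so they pass under the integral sign:
$$
\begin{bmatrix} \widehat{X}\\ \widehat{Y}\end{bmatrix}
=\Pi\begin{bmatrix} I\\ iI\end{bmatrix},
\qquad\text{where}\quad
\Pi=\frac{1}{2\pi i}\int_\Gamma(sI-\widehat{H})^{-1}ds
$$
is the Riesz projection of $\mC^{2n}$ onto $\calN_-$ along $\calN_+$.

Suppose that $\widehat{X}a=0$ for some $a\in\mC^n$. Then
$\Pi(a,ia)=(0,\widehat{Y}a)$ lies in $\calN_-$, so it is $0$ by (d).
Hence $(a,ia)\in\calN_+$. By (c), the number $a^*(ia)=i|a|^2$ is real,
and so $a=0$. Since $\varphi$ was arbitrary, $X$ is invertible over $R$
by \eqref{eq_spectrum}. Set $P=YX^{-1}\in R^{n\times n}$.

At each $\varphi$, the graph $\{(x,\widehat{P}x):x\in\mC^n\}$ is the
range of
$\Pi\left[\begin{smallmatrix} I\\ iI\end{smallmatrix}\right]$, so it is
contained in $\calN_-$. It equals $\calN_-$, because by (d) a vector of
$\calN_-$ is determined by its first component. Again by (d),
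$x^*\widehat{P}x\geq0$ for all $x\in\mC^n$. This proves (3).

Multiplying out \eqref{eq_H} gives
\begin{equation}
\label{eq_invariance}
H\begin{bmatrix} I\\ P\end{bmatrix}
=\begin{bmatrix} I\\ P\end{bmatrix}\Acl
-\begin{bmatrix} 0\\ \Ric(P)\end{bmatrix}.
\end{equation}
The graph $\calN_-$ is invariant under $\widehat{H}$, so the Gelfand
transform of $\Ric(P)$ vanishes at every $\varphi$. As $R$ is
semisimple, $\Ric(P)=0$. This proves (1).

Now \eqref{eq_invariance} shows that $\widehat{\Acl}$ is similar to the
restriction of $\widehat{H}$ to $\calN_-$. By \eqref{eq_spectrum},
$\Gamma$ therefore surrounds $\sigma(\Acl)$, and Cauchy's formula in
$R^{n\times n}$ gives
$$
e^{t\Acl}=\frac{1}{2\pi i}\int_\Gamma e^{ts}(sI-\Acl)^{-1}ds.
$$
On $\Gamma$ the resolvent is bounded, and
$\operatorname{Re}s\leq-\epsilon$ for some $\epsilon>0$. Hence
$\|e^{t\Acl}\|\leq Ke^{-\epsilon t}$ for some $K$ and all $t\geq0$.
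This proves (2).
\end{proof}

Proposition~\ref{prop_matrix} takes the place of the classical theorem,
which \cite{Sas} quotes. A reader who grants that theorem needs only
\eqref{eq_energy} and part (c) of its proof. Indeed, the classical
theorem provides (a) and a stabilizing solution $P\geq0$. Conjugation
by $\left[\begin{smallmatrix} I&0\\ P&I\end{smallmatrix}\right]$ then
makes $H$ block upper triangular with diagonal blocks $\Acl$ and
$-\Acl^*$, which gives (b) and (d).

The block $iI$ in \eqref{eq_formula} cannot be replaced by $0$, even
for $R=\mC$. The scalar data $A=B=D_1=1$, $C=D_2=E=0$ satisfy the
hypotheses, with $F_1=-2$ and $F_2=0$. Here
$H=\left[\begin{smallmatrix} 1&-1\\ 0&-1\end{smallmatrix}\right]$ and
$\Pi(1,0)=0$, whereas $\Pi(1,i)=(i/2,i)$ gives the stabilizing solution
$P=2$.

\section{Application to spatially invariant systems}\label{Applications}

We end with the application that motivated \cite{Sas}. The Fourier
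transform turns a spatially invariant system on $\mZ$ into a family of
systems \eqref{eq_system} indexed by the unit circle $\mT$. Spatial
decay of an operator then corresponds to decay of the Fourier
coefficients of its symbol \cite{BamPagDah}. Let $(\alpha_k)_{k\in\mZ}$
be positive weights with
$$
\alpha_0=1,\qquad \alpha_{-k}=\alpha_k,\qquad
\alpha_{j+k}\leq\alpha_j\alpha_k,\qquad
\lim_{k\to\infty}\alpha_k^{1/k}=1.
$$
The functions $f(\zeta)=\sum_kf_k\zeta^k$ on $\mT$ with
$\sum_k\alpha_k|f_k|<\infty$ form a commutative, unital, semisimple
Banach algebra $W_\alpha$, whose characters are the evaluations at
points of $\mT$ \cite[Example~4.1]{CurSas}. With complex conjugation as
the involution, (A1) holds for all data. Suppose that the data have
entries in $W_\alpha$ and satisfy (A3), (A5) and (A6) at every point of
$\mT$. Then \eqref{eq_formula} gives a stabilizing solution
$P(\zeta)=\sum_kP_k\zeta^k$ with $\sum_k\alpha_k\|P_k\|<\infty$, so the
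solution inherits the weighted summability of the data.

\begin{thebibliography}{99}

\bibitem{Arn}
V.I. Arnol'd.
On a characteristic class entering into conditions of quantization.
{\em Functional Analysis and its Applications}, 1:1-13, 1967.

\bibitem{BamPagDah}
B. Bamieh, F. Paganini and M.A. Dahleh.
Distributed control of spatially invariant systems.
{\em IEEE Transactions on Automatic Control}, 47:1091-1107, 2002.

\bibitem{Byr}
C.I. Byrnes.
Realization theory and quadratic optimal controllers for systems defined
over Banach and Fr\'echet algebras.
In {\em Proceedings of the 19th IEEE Conference on Decision and
Control}, 247-251, 1980.

\bibitem{Cur}
R.F. Curtain.
Riccati equations on noncommutative Banach algebras.
{\em SIAM Journal on Control and Optimization}, 49:2542-2557, 2011.

\bibitem{CurSas}
R.F. Curtain and A.J. Sasane.
On Riccati equations in Banach algebras.
{\em SIAM Journal on Control and Optimization}, 49:464-475, 2011.
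Numbering as in arXiv:1008.3462.

\bibitem{Hay}
M. Hayashi.
Implicit function theorem for Banach algebras.
{\em Journal of the London Mathematical Society (2)}, 13:155-161, 1976.

\bibitem{MotSun}
N. Motee and Q. Sun.
Sparsity and spatial localization measures for spatially distributed
systems.
{\em SIAM Journal on Control and Optimization}, 55:200-235, 2017.
Numbering as in arXiv:1402.4148.

\bibitem{Pot}
J.E. Potter.
Matrix quadratic solutions.
{\em SIAM Journal on Applied Mathematics}, 14:496-501, 1966.

\bibitem{Rob}
J.D. Roberts.
Linear model reduction and solution of the algebraic Riccati equation by
use of the sign function.
{\em International Journal of Control}, 32:677-687, 1980.

\bibitem{Sas}
A. Sasane.
Solvability of the $H^\infty$ algebraic Riccati equation in Banach
algebras.
{\em Integral Equations and Operator Theory}, 72:291-299, 2012.
arXiv:1107.5187.

\bibitem{Sto}
A.A. Stoorvogel.
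{\em The $H_\infty$ control problem: a state space approach.}
Prentice-Hall, Englewood Cliffs, 1992.

\bibitem{Wan}
J. Wang, Y. Wang, B. Li, J.-P. Liu and Z. Ji.
Near-optimal quantum algorithm and complexity analysis for Riccati
problems.
Preprint, arXiv:2609.37207, 2026.

\end{thebibliography}
\end{document}
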